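# Two Short Proofs of Variance Reduction by Truncation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the analysis of the corpus size estimator of Broder et al. (CIKM 2006). That analysis shows that the estimator is unbiased, and that discarding an upper tail does not increase the variance of a monotone distribution, with an explicit gain for a power law. Unbiasedness is a double count, which we leave as it is. We give simpler proofs of the two variance results.

For a non-increasing distribution on the positive integers, or a non-increasing density on a half-line, we slide the truncated distribution toward the original mean and compare the two pointwise. For the density $\alpha x^{-\alpha-1}$ on $[1,\infty)$ with $\alpha>2$, we use the fact that the tail is a scaled copy of the whole distribution. This gives a better bound than the original without evaluating any moment. We also correct the range of exponents for which the variance is infinite.

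**Categories and Subject Descriptors:** G.3 [Probability and Statistics]; H.3.3 [Information Storage and Retrieval]

**General Terms:** Algorithms, Theory

**Keywords:** Corpus Size, Truncation, Variance, Power Law

## 1. INTRODUCTION

A search engine reveals its corpus only through the answers to queries. Broder et al. [4] showed that this is enough to count the documents that match a fixed pool of queries. Each document splits one unit of weight evenly among the pool queries it matches, and the weight collected by a random query is then scaled by the size of the pool.

Their paper has no numbered theorem. We take its main result to be the three statements that support its claim of an unbiased estimator with low variance: the mean of the estimator [4, Lemma 1], the effect of truncation on monotone distributions [4, Lemma 3], and its effect on power laws [4, Lemma 5]. We prove all three from first principles. Our simplification concerns the last two, which account for nearly all of the mathematical work in [4].

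### 1.1 Why truncation matters

The number of queries needed for a given accuracy depends on the variance of the weight of a random query. A few heavy queries can make this variance large, so it is natural to discard them. However, conditioning a random variable to lie below a threshold can increase its variance. Some hypothesis on the shape of the distribution is therefore needed.

### 1.2 Our methods and results

#### 1.2.1 Sliding the truncated distribution

Consider an example. Let $X$ take the values $1,\dots,5$ with probabilities $\frac5{15},\frac4{15},\frac3{15},\frac2{15},\frac1{15}$, so that its mean is $7/3$. Keep only the values $1$ and $2$, which then have probabilities $\frac59$ and $\frac49$. It is not immediate that the variance has dropped, because the discarded value $3$ is closer to the mean than the retained value $1$.

Now slide the truncated distribution one step to the right, which does not change its variance. It lands on $2$ and $3$, the two integers closest to $7/3$, and gives each of them more mass than $X$ does. Hence it arises from the distribution of $X$ by moving mass toward $7/3$, and its variance can be no larger.

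This argument works for every threshold, and for every non-increasing distribution on the positive integers or non-increasing density on a half-line (Theorem 2).

#### 1.2.2 Rescaling the tail

Let $X$ have density $\alpha x^{-\alpha-1}$ on $[1,\infty)$ with $\alpha>2$, and let $Y$ be the result of discarding an upper tail of mass $\beta\in(0,1)$. The discarded part is a scaled copy of $X$, so it accounts for a known share of $\mathrm{var}[X]$. Subtracting that share gives
$$\mathrm{var}[Y]\le\frac{1-\beta^{1-2/\alpha}}{1-\beta}\,\mathrm{var}[X],$$
which is stronger than the bound in [4] (Theorem 3).

### 1.3 Organization

Section 2 reviews earlier proofs and the sources of our tools. Section 3 contains the proofs. Section 4 derives the corpus size formulas, and Section 5 records the scope of the results, including two corrections to [4]. Section 6 concludes.

## 2. RELATED WORK

Broder et al. [4] prove the monotone case for the deletion of the largest point of $\{1,\dots,n\}$. They first bound the mean, in order to show that the deleted point is farthest from it, and then compare second moments about that mean. Other thresholds follow by iteration, and infinite support by a limit. We keep their comparison of second moments. The slide removes the need for the bound on the mean, the iteration, and the limit. For power laws, they evaluate the first two moments of both distributions and simplify the ratio of the variances. We avoid this computation.

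Truncated variances also have a literature of their own, surveyed by Chen [6]. Mailhot [10] showed that when the distribution function is log-concave, the truncated distributions are ordered by the spacing of their quantiles, and hence by variance. Burdett [5] characterized the absolutely continuous distributions whose truncated variance increases with the threshold.

Chen [6] obtains the statement of our Theorem 2 as a special case of more general results. He integrates by parts, differentiates the truncated variance, and twice uses the preservation of log-concavity under integration. He then reaches integer-valued variables by spreading each atom over a unit interval. Our proof covers only monotone distributions, but it needs neither quantiles nor log-concavity, and it treats the integers directly.

Our ingredients are classical. Comparing expectations through the sign pattern of a difference of densities goes back at least to Karlin and Novikoff [8]. The form we use is essentially the bathtub principle [9]. Shaked [12] compares dispersion through the sign changes between one density and the translates of another, which is the closest antecedent of our slide. Atminas and Kurauskas [1] study the related problem of rearranging an integer distribution to minimize its variance. The scaling property of the power law is the memorylessness of the exponential distribution, and scale-free comparisons of truncated distributions are studied in [11]. We claim only the two arguments assembled from these ingredients, which we have not seen elsewhere.

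The estimator itself is an instance of the multiplicity estimator of Birnbaum and Sirken [3]. Bar-Yossef and Gurevich [2] develop estimators of this kind further, using importance sampling.

## 3. BASIC METHODS

**Notation.** Let $D$ be a finite corpus and $A$ a finite, nonempty query pool. We write $a\in d$ when document $d$ matches query $a$, and $|d\cap A|$ for the number of queries in $A$ that $d$ matches. Let $D_A$ be the set of documents with $|d\cap A|\ge1$. For $S\subseteq D_A$ and $a\in A$, put
$$w_a(S)=\sum_{d\in S:\ a\in d}\frac1{|d\cap A|}.$$

### 3.1 Basic estimator

We include the double count of [4] for completeness.

**LEMMA 1.** *If $S\subseteq D_A$ and $a$ is uniform in $A$, then $E[w_a(S)]=|S|/|A|$.*

PROOF. Each $d\in S$ contributes $1/|d\cap A|$ to exactly $|d\cap A|$ of the numbers $w_a(S)$. So these numbers sum to $|S|$. □

### 3.2 Sampling

Let $S$ be nonempty, let $X=w_a(S)$, and let $\overline X$ be the average of $k$ independent copies of $X$. By Chebyshev's inequality, the relative error of $\overline X$ exceeds $\epsilon$ with probability at most $\mathrm{var}[X]/(k\epsilon^2E[X]^2)$. This is the reason for studying the variance.

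### 3.3 Variance reduction

**Notation.** In this section $X$ is a nonnegative random variable, and $\tau$ is a finite threshold with $\Pr[X<\tau]>0$. Let $Y$ have the distribution of $X$ conditioned on $X<\tau$. We set $\mathrm{var}[X]=\infty$ when $E[X^2]=\infty$. Since $Y$ is bounded, $\mathrm{var}[Y]$ is always finite.

#### 3.3.1 Monotone distributions

**THEOREM 2.** *Suppose $X$ has a non-increasing mass function $f$ on $\{1,2,\dots\}$, with finite or infinite support, or a non-increasing density $f$ on $[0,\infty)$. Then $\mathrm{var}[Y]\le\mathrm{var}[X]$.*

PROOF. We may assume that $\mathrm{var}[X]<\infty$. Let $\mu=E[X]$. In the discrete case, let $1,\dots,m$ be the positive integers below $\tau$.

Take the $m$ positive integers closest to $\mu$, breaking ties arbitrarily. They form an interval $I=\{c+1,\dots,c+m\}$ with $c\ge0$. The variable $Z=Y+c$ takes its values in $I$, and for $i\in I$,
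$$\Pr[Z=i]=\frac{f(i-c)}{\Pr[X<\tau]}\ \ge\ f(i-c)\ \ge\ f(i).$$
Let $r=\max_{i\in I}|i-\mu|$. Since both distributions have total mass one,
$$E[(Z-\mu)^2]-\mathrm{var}[X]=\sum_{i\ge1}\bigl(\Pr[Z=i]-f(i)\bigr)\bigl((i-\mu)^2-r^2\bigr).$$
On $I$, the first factor is nonnegative and the second is nonpositive. Off $I$, the signs are reversed. So the sum is at most zero, and
$$\mathrm{var}[Y]=\mathrm{var}[Z]\le E[(Z-\mu)^2]\le\mathrm{var}[X].$$

For a density, the same argument applies with an integral in place of the sum. The points of $[0,\infty)$ closest to $\mu$ now form the interval $I=[c,c+\tau]$, where $c=\max(0,\mu-\tau/2)$, and $r=c+\tau-\mu$. □

By translation and scaling, the theorem also holds on any half-line $[b,\infty)$ and on any increasing arithmetic progression.

#### 3.3.2 Power law distributions

Let $X$ have density $\alpha x^{-\alpha-1}$ on $[1,\infty)$, where $\alpha>1$, so that $\Pr[X\ge x]=x^{-\alpha}$ for $x\ge1$. To discard a tail of mass $\beta\in(0,1)$, we take $\tau=\beta^{-1/\alpha}$.

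**THEOREM 3.** *If $\alpha\le2$, then $\mathrm{var}[Y]<\mathrm{var}[X]=\infty$. If $\alpha>2$, then*
$$\frac{\mathrm{var}[Y]}{\mathrm{var}[X]}\ \le\ \frac{1-\beta^{1-2/\alpha}}{1-\beta}\ <\ \left(\frac{1-\beta^{1-1/\alpha}}{1-\beta}\right)^2\ <\ 1.$$

The squared expression is the bound of [4, Lemma 5], stated there for $\alpha>3$.

PROOF. The integral $E[X^2]=\int_1^\infty\alpha x^{1-\alpha}\,dx$ converges exactly when $\alpha>2$. This settles the first claim, so let $\alpha>2$.

For $x\ge1$ we have $\Pr[X\ge\tau x\mid X\ge\tau]=x^{-\alpha}$. Thus $X$ conditioned on $X\ge\tau$ has the distribution of $\tau X$. The variance of a mixture is at least the weighted average of the variances of its parts, so
$$\mathrm{var}[X]\ \ge\ (1-\beta)\,\mathrm{var}[Y]+\beta\tau^2\,\mathrm{var}[X].$$
Since $\beta\tau^2=\beta^{1-2/\alpha}$, this is the first inequality.

The second follows from $\beta\tau=\beta^{1-1/\alpha}$ and the identity
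$$(1-\beta\tau)^2-(1-\beta)(1-\beta\tau^2)=\beta(\tau-1)^2>0.$$
The third holds because $\beta<\beta\tau<1$. □

The last identity reproves [4, Lemma 4]. We need it only to compare our bound with the original one.

The same mixture also explains the form of the original bound. Taking means gives $E[X]=(1-\beta)E[Y]+\beta\tau E[X]$, so the squared expression equals $(E[Y]/E[X])^2$. Hence, for $\alpha>2$, truncation lowers the ratio of the variance to the squared mean. This is the ratio that appears in Section 3.2.

## 4. APPLICATIONS OF THE BASIC ESTIMATOR

The corpus size formulas of [4] follow from Lemma 1. Let $B$ be a second pool, and put $D_{AB}=D_A\cap D_B$, $p_A=|D_A|/|D|$, and $p_{A|B}=|D_{AB}|/|D_B|$.

**COROLLARY 4.** *Let $a$ be uniform in $A$. If $D_A$ is nonempty, then*
$$|D|=\frac{|A|}{p_A}\,E[w_a(D_A)].$$
*If $D_{AB}$ is nonempty, then*
$$|D_{AB}|=|A|\,E[w_a(D_{AB})]\qquad\text{and}\qquad|D|=\frac{p_{A|B}}{p_A}\cdot\frac{|D_A|\,|D_B|}{|D_{AB}|}.$$

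PROOF. For the first two equations, apply Lemma 1 with $S=D_A$ and $S=D_{AB}$. For the third, substitute the definitions of $p_A$ and $p_{A|B}$. □

For uncorrelated pools, $p_{A|B}/p_A=1$. In general, upper and lower bounds on this ratio give the corresponding bounds on $|D|$.

## 5. DISCUSSION AND CAVEATS

1. **Equal spacing is needed.** In [4] the support of a discrete distribution is taken to be $\{1,\dots,n\}$ without loss of generality. This must be read as a hypothesis. The uniform distribution on $\{0,10,11\}$ has non-increasing probabilities and variance $74/3$, and deleting $11$ raises the variance to $25$.

2. **The variance is infinite only for $\alpha\le2$.** Lemma 5 of [4] asserts that $\mathrm{var}[X]=\infty$ for $\alpha\le3$. For the density used there and here, this is false when $2<\alpha\le3$. For example, $\alpha=3$ gives $\mathrm{var}[X]=3/4$. The intended conclusion $\mathrm{var}[Y]<\mathrm{var}[X]$ does hold in that range, and Theorem 3 proves it with an explicit factor.

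3. **The theorems concern conditioning.** Like the lemmas of [4], they compare a random variable with its truncation. Deleting heavy queries from an actual pool also changes the weights of the remaining queries, and we make no claim about that further effect.

## 6. CONCLUSIONS

Each of the two variance results of Broder et al. follows from one observation. A truncated monotone distribution can be slid onto the points nearest the original mean, where it dominates the original distribution. The tail of a power law is a scaled copy of the whole, so when the variance is finite, the tail uses up a known share of it. The first observation handles all thresholds at once, and the second also improves the original bound.
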